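\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\set}{\mathcal}
\newcommand{\eqdef}{\triangleq}
\newcommand{\dL}{d_{\mathrm{L}}}
\newcommand{\dR}{d_{\mathrm{R}}}
\newcommand{\DL}{\Delta_{\mathrm{L}}}
\newcommand{\DR}{\Delta_{\mathrm{R}}}
\newcommand{\E}[1]{\mathsf{E}(#1)}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\load}{load}

\begin{document}

\title{On the Tightness of the Entropy Bound for Rich Edge Colorings of Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proper edge coloring of a bipartite graph is $m$-rich if every left vertex and every right vertex, adjacent or not, have at most $m$ colors in common. By an entropy inequality, a biregular graph with degrees $\dL,\dR$ requires at least $\dL\dR/m$ colors. This work asks how many colors suffice. For every biregular graph and every $m\le\min\{\dL,\dR\}$, the entropy bound is attained within an absolute constant factor. The factor tends to~1 as $m\to\infty$, uniformly in the graph, but for fixed $m$ it may stay away from~1 as the degrees grow. For an arbitrary bipartite graph with maximal degree $\Delta$ and spectral radius $\lambda$, the minimal number of colors lies between $\max\{\Delta,\lambda^2/m\}$ and $O(\Delta+\ell^2\lambda^2/m)$, where $\ell=\log(4+\lambda/m)$. The factor $\ell^2$ is reduced to $\ell(\log\ell)^8$ for $m\ge2$, and to $\ell$ once $m$ exceeds a constant multiple of $\log^*\lambda$. For every $m$, some graphs require a factor of order~$\ell$.
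\end{abstract}

\section{Introduction}
\label{section: introduction}

Entropy inequalities often give short proofs of combinatorial bounds (see \cite{Galvin14}), while leaving open how close these bounds are to the truth. We study this question for edge colorings of bipartite graphs in which at most $m$ colors touch both a given left vertex and a given right vertex. The least number of colors in such a coloring of a graph $G$ is denoted by $\chi_m(G)$. Earlier work falls into three groups:
\begin{enumerate}[1)]
\item {\em Entropy bounds}: Kaced, Romashchenko and Vereshchagin \cite{KacedRV18} introduced these colorings for $m=1$, and Sason \cite{Sason21} extended them to all $m$. If the minimal left and right degrees are $\dL$ and $\dR$, then $\chi_m(G)\ge\dL\dR/m$. For $m=1$, it is noted in \cite{KacedRV18} that equality holds for complete bipartite graphs and fails for the 6-cycle.

\item {\em Constraints on adjacent vertices only}: Restricting the constraint to adjacent pairs gives the $m$-intersection colorings of Muthu, Narayanan and Subramanian \cite{MuthuNS09}. They showed that $\Theta(\Delta^2/m)$ colors are needed in the worst case, for maximal degree $\Delta\ge m$. Complete bipartite graphs, for which the two notions coincide, were settled in \cite{Borozan15}. The case $m=1$ is strong edge coloring. For it, Luo, Yu and Zhou \cite{LuoYZ26} recently proved that $(1+o(1))\DL\DR$ colors suffice in a bipartite graph with maximal left and right degrees $\DL,\DR$. These results leave non-adjacent pairs unconstrained, so in general they do not bound $\chi_m$ from above.

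\item {\em Interactive communication}: Suppose that two parties hold the two ends of an edge, and each must learn the other's vertex \cite{ElGamalO84}, \cite{Orlitsky93}. The transcripts of a deterministic protocol for this task form a coloring with $m=1$. This viewpoint, and the use of hashing in that literature, guide our constructions.
\end{enumerate}

We are not aware of earlier work on upper bounds for $\chi_m$. It is not evident that the entropy bound has even the right order of magnitude: the number of constrained pairs grows with the size of the graph, and for $\Delta$-regular graphs the obvious construction uses about $\Delta^4$ colors.

The present paper shows that the entropy bound is asymptotically exact for {\em every} biregular graph as $m\to\infty$, and that a spectral version of it is tight up to logarithmic factors for every bipartite graph. Section~\ref{section: preliminaries} collects notation and tools. Section~\ref{section: biregular} proves that $\chi_m(G)\le(1+o_m(1))\DL\DR/m$ whenever $m\le\min\{\DL,\DR\}$ (Theorem~\ref{theorem: degrees}), and that the error term cannot be removed for any fixed $m$. Section~\ref{section: irregular} bounds $\chi_m(G)$ in terms of the maximal degree and the spectral radius $\lambda$ (Theorem~\ref{theorem: spectral}). It determines the worst-case order of the gap to the entropy bound when $C\log^*\lambda\le m\le\lambda$, for an absolute constant $C$. For $m=1$, a logarithmic factor remains between our worst-case bounds.

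\section{Preliminaries and Notation}
\label{section: preliminaries}

Graphs are finite, simple and bipartite, with a set $\set U$ of left vertices and a set $\set V$ of right vertices. The graph $G$ has at least one edge and no isolated vertices. Its maximal left and right degrees are $\DL$ and $\DR$, and $\Delta\eqdef\max\{\DL,\DR\}$. The largest eigenvalue of its adjacency matrix is $\lambda\ge1$. The graph is {\em biregular} if all left vertices have the same degree $\dL$ and all right vertices have the same degree $\dR$; then $\lambda^2=\dL\dR$.

A color {\em touches} a vertex if it appears on an edge at that vertex. An edge coloring is {\em $m$-rich} if it is proper and, for all $(u,v)\in\set U\times\set V$, at most $m$ colors touch both $u$ and $v$.

Logarithms are to base~2, and $\log^*x$ is the least positive integer $j$ for which the $j$-fold logarithm of $x$ is at most~1. All implied constants are absolute. The following facts are used throughout:
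\begin{itemize}
\item {\em K\"onig's theorem} \cite[Chapter~5]{Diestel}: $G$ has a proper edge coloring with $\Delta$ colors. Hence,
\begin{equation}
\label{eq: Konig}
\chi_m(G)=\Delta \quad\text{if } m\ge\min\{\DL,\DR\}.
\end{equation}
\item {\em Vertex splitting}: Let $\{\set U_i\}$ and $\{\set V_j\}$ be partitions of $\set U$ and $\set V$, and let $G_{ij}$ consist of the edges between $\set U_i$ and $\set V_j$. A pair $(u,v)$ belongs to just one of these graphs, so disjoint palettes give
\begin{equation}
\label{eq: vertex splitting}
\chi_m(G)\le\sum_{i,j}\chi_m(G_{ij}).
\end{equation}
\item {\em Edge splitting}: If the subgraphs $G_i$ partition $\E G$ and $\sum_i m_i\le m$, then disjoint palettes give
\begin{equation}
\label{eq: edge splitting}
\chi_m(G)\le\sum_i\chi_{m_i}(G_i).
\end{equation}
\item {\em Chernoff bound} \cite{DubhashiP09}: If $Z$ is a sum of independent random variables in $[0,\beta]$, $\mathbb E Z\le\alpha$, and $0<\delta\le1$, then
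\begin{equation}
\label{eq: Chernoff}
\Pr[Z\ge(1+\delta)\alpha]\le e^{-\delta^2\alpha/(3\beta)}.
\end{equation}
\item {\em Local lemma} \cite{AlonS16}: Consider finitely many events that are determined by independent random variables. If each has probability at most $p$ and shares variables with at most $D$ of the events (itself included), and $epD\le1$, then with positive probability none of them occurs.
\end{itemize}

\section{Biregular Graphs}
\label{section: biregular}

\subsection{Background}

The known lower bound rests on the following inequality, whose case $m=1$ is due to \cite{KacedRV18}.

\begin{theorem}[Sason 2021, \cite{Sason21}]
\label{theorem: Sason}
Let $A,X,Y$ be discrete random variables such that, for each $(x,y)$, at most $m$ values $a$ satisfy $\mathsf P_{A,X}(a,x)\,\mathsf P_{A,Y}(a,y)>0$. Then
\begin{equation}
\Ent(A|X)+\Ent(A|Y)\le\Ent(A)+\log m.
\end{equation}
\end{theorem}

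Let $(X,Y)$ be a random edge of $G$, with any distribution, and let $A$ be its color in an optimal $m$-rich coloring. Since the coloring is proper, $\Ent(A|X)=\Ent(Y|X)$ and $\Ent(A|Y)=\Ent(X|Y)$. Therefore,
\begin{equation}
\label{eq: entropy bound}
\log\chi_m(G)\ge\Ent(Y|X)+\Ent(X|Y)-\log m.
\end{equation}
A uniform edge of a biregular graph gives $\chi_m(G)\ge\dL\dR/m$.

\subsection{Contribution}

\begin{theorem}
\label{theorem: degrees}
There is an absolute constant $C$ such that, for every bipartite graph $G$ and every $m\le\min\{\DL,\DR\}$,
\begin{equation}
\label{eq: degrees}
\chi_m(G)\le\biggl(1+C\Bigl(\frac{\log 2m}{m}\Bigr)^{1/3}\biggr)\frac{\DL\DR}{m}.
\end{equation}
\end{theorem}

The proof lets the two sides take turns in halving each other's degrees. Repeated halving by the local lemma is a known device (see Alon \cite{Alon92}). It applies here because, by \eqref{eq: vertex splitting}, splitting the vertices of one side does not increase $m$.

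\begin{IEEEproof}
For real $a,b\ge1$, let $f(a,b)=f(b,a)$ be the supremum of $\chi_m$ over all graphs with left degrees at most $a$ and right degrees at most $b$.

{\em Step 1: A crude bound.} Greedily partition each side into at most $ab$ classes, so that vertices with a common neighbor lie in different classes. The edges between two classes form a matching, so \eqref{eq: vertex splitting} gives
\begin{equation}
\label{eq: crude}
f(a,b)\le(ab)^2.
\end{equation}

{\em Step 2: Halving.} Let $b\ge a$, and put $b'\eqdef\frac12b+\frac18b^{2/3}$. Assign each left vertex independently to one of two parts, with equal probabilities. By \eqref{eq: Chernoff}, a given right vertex has more than $b'$ neighbors in a given part with probability at most $e^{-b^{1/3}/96}$. Each such event shares variables with at most $2b^2$ events. The local lemma and \eqref{eq: vertex splitting} thus provide a constant $b_0\ge16$ such that
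\begin{equation}
\label{eq: halving}
f(a,b)\le2f(a,b') \quad\text{if } b\ge\max\{a,b_0\}.
\end{equation}
The function $\phi(x)\eqdef x-x^{2/3}$ satisfies
\begin{equation}
\label{eq: potential}
2\phi(b')\le b+\bigl(\tfrac14-2^{1/3}\bigr)b^{2/3}\le\phi(b).
\end{equation}

Let $M\eqdef\max\{2m,b_0\}$. Start from $(\DL,\DR)$, and apply \eqref{eq: halving} to the larger argument as long as it exceeds $M$. Since $\frac12b<b'\le\frac58b$, the process stops at a pair $a,b\in[m,M]$. Suppose that the two arguments were halved $i$ and $j$ times, respectively, and put $\eta\eqdef(M/2)^{-1/3}\le\frac12$. If $j\ge1$, then $b>M/2$, and \eqref{eq: potential} yields
\[
(1-\eta)\,2^jb\le2^j\phi(b)\le\DR.
\]
The outer inequality also holds if $j=0$, and likewise $(1-\eta)2^ia\le\DL$. Hence,
\begin{equation}
\label{eq: reduction}
\chi_m(G)\le2^{i+j}f(a,b)\le\frac{\DL\DR}{(1-\eta)^2}\cdot\frac{f(a,b)}{ab}.
\end{equation}
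If $m$ is below any given constant, then \eqref{eq: degrees} follows from \eqref{eq: crude} and \eqref{eq: reduction} by taking $C$ large. We may therefore assume that $m$ is large, so that $M=2m$ and $\eta=m^{-1/3}$.

{\em Step 3: Degrees between $m$ and $2m$.} Let $a,b\in[m,2m]$, and define $\varepsilon\eqdef\bigl((\log m)/m\bigr)^{1/3}$ and
\[
k\eqdef\Bigl\lceil\frac1\varepsilon\Bigr\rceil,\quad r\eqdef\Bigl\lfloor\frac mk\Bigr\rfloor,\quad N\eqdef\Bigl\lceil\frac{(1+6\varepsilon)b}{r}\Bigr\rceil\ge k.
\]
Divide the edges at each left vertex $u$ into $k$ bundles, each of size at most $\lceil a/k\rceil$. Choose independent uniform shifts $s_u\in\mathbb Z_N$, and place the $i$-th bundle of $u$ in the subgraph with index $s_u+i\in\mathbb Z_N$. The bundles of $u$ go to $k$ distinct subgraphs.

The degree of a right vertex in a given subgraph is a sum of independent indicators, with mean at most $b/N\le r/(1+6\varepsilon)$. Since $\varepsilon^2r=(1+o(1))\log m$, \eqref{eq: Chernoff} shows that this degree exceeds $r$ with probability at most $m^{-10}$. Each such event shares variables with at most $Nab\le m^4$ events. By the local lemma, the shifts can be chosen so that all right degrees in all subgraphs are at most $r\le\lceil a/k\rceil$.

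Color each subgraph properly with its own $\lceil a/k\rceil$ colors. A left vertex has edges in at most $k$ subgraphs, and in each of them a right vertex is touched by at most $r$ colors. As $kr\le m$, the coloring is $m$-rich. Both $1/k$ and $k/m$ are $O(\varepsilon)$, so
\begin{equation}
\label{eq: base}
f(a,b)\le N\lceil a/k\rceil\le\bigl(1+O(\varepsilon)\bigr)\frac{ab}{m}.
\end{equation}
Substituting \eqref{eq: base} into \eqref{eq: reduction} proves \eqref{eq: degrees}.
\end{IEEEproof}

Together with \eqref{eq: Konig} and \eqref{eq: entropy bound}, this gives a counterpart of K\"onig's theorem for rich colorings.

\begin{corollary}
For every biregular graph $G$ and every $m\ge1$,
\begin{equation}
1\le\frac{\chi_m(G)}{\max\{\Delta,\,\dL\dR/m\}}\le1+C\Bigl(\frac{\log 2m}{m}\Bigr)^{1/3}.
\end{equation}
\end{corollary}

Every $m$-rich coloring is an $m$-intersection coloring. For bipartite graphs, Theorem~\ref{theorem: degrees} therefore also sharpens the $O(\Delta^2/m)$ bound of \cite{MuthuNS09} to $(1+o(1))\Delta^2/m$ as $m\to\infty$ with $m\le\Delta$. The graph $K_{\Delta,\Delta}$ shows that the leading constant is optimal.

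For strong edge colorings, large degrees suffice to make the error term vanish \cite{LuoYZ26}. This is not so for rich colorings. The next result extends the 6-cycle example of \cite{KacedRV18}.

\begin{proposition}
\label{prop: integrality}
For every $m\ge1$ and all positive multiples $\dL,\dR$ of $2m$, some biregular graph with these degrees satisfies
\begin{equation}
\label{eq: integrality}
\chi_m(G)\ge\Bigl(1+\frac1{4m(m+1)}\Bigr)\frac{\dL\dR}{m}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Take $2m+1$ left classes of size $\dR/(2m)$ and $2m+1$ right classes of size $\dL/(2m)$. Join the $i$-th left class completely to the $j$-th right class whenever $i\ne j$. Put $\theta\eqdef(2m+1)/(2m)$. Consider an $m$-rich coloring with $q$ colors, and let $n_c$ be the number of edges of color $c$. Counting edges, and then triples $(u,v,c)$ in which $c$ touches both $u$ and $v$, gives
\[
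\sum_cn_c=\theta\dL\dR,\qquad\sum_cn_c^2\le m\theta^2\dL\dR.
\]
Since $n_c$ is an integer, $(n_c-m)(n_c-m-1)\ge0$. Summing over $c$ yields
\[
m(m+1)q\ge\bigl[(2m+1)\theta-m\theta^2\bigr]\dL\dR=\frac{(2m+1)^2}{4m}\,\dL\dR,
\]
which is \eqref{eq: integrality}.
\end{IEEEproof}

\section{Irregular Graphs}
\label{section: irregular}

\subsection{Background}

In an irregular graph, a uniform edge is generally not the best choice in \eqref{eq: entropy bound}. Let $z$ be a positive vector on the vertices whose restriction to each component is the Perron vector of that component. Then
\begin{equation}
\label{eq: Perron}
\sum_{w':\,ww'\in\E G}z_{w'}\le\lambda z_w\quad\text{for every vertex } w,
\end{equation}
with equality on a component of spectral radius $\lambda$. Choose an edge $uv$ of that component with probability proportional to $z_uz_v$; this is the classical maximum-entropy distribution of Parry \cite{Parry64}. The two conditional probabilities of the edge are $z_v/(\lambda z_u)$ and $z_u/(\lambda z_v)$, whose product is $\lambda^{-2}$. Thus $\Ent(Y|X)+\Ent(X|Y)=2\log\lambda$, and \eqref{eq: entropy bound} gives
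\begin{equation}
\label{eq: spectral LB}
\chi_m(G)\ge\max\Bigl\{\Delta,\,\frac{\lambda^2}{m}\Bigr\}.
\end{equation}
By \eqref{eq: Perron} and the nonnegativity of relative entropy, no distribution on the edges gives more than $\lambda^2/m$ in \eqref{eq: entropy bound}. In particular, \eqref{eq: spectral LB} implies the geometric-mean bound of \cite[Remark~1]{KacedRV18}.

\subsection{Contribution}

Theorem~\ref{theorem: degrees} can be far from \eqref{eq: spectral LB}, since $\DL\DR$ may be as large as $\lambda^4$. The next result shows that \eqref{eq: spectral LB} is always close to the truth.

\begin{theorem}
\label{theorem: spectral}
There is an absolute constant $C$ with the following property. For every bipartite graph $G$ and every $m\ge1$,
\begin{equation}
\label{eq: spectral UB}
\chi_m(G)\le C\Bigl(\Delta+\frac{\lambda^2}{m}\,\psi\Bigr),
\end{equation}
where, with $\ell\eqdef\log(4+\lambda/m)$, one may take
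\begin{enumerate}[1)]
\item $\psi=\ell^2$ if $m=1$;
\item $\psi=\ell\,(\log\ell)^8$ if $m\ge2$;
\item $\psi=\ell$ if $m\ge C\log^*\lambda$.
\end{enumerate}
\end{theorem}

Before proving it, we show that the factor $\ell$ is needed. Consequently, Item~3 is optimal up to the constant, and Item~2 is optimal up to the factor $(\log\ell)^8$.

\begin{proposition}
\label{prop: log}
For all integers $m\ge1$ and $J\ge0$, some bipartite graph with $\lambda=2^Jm$ and $\Delta=\lambda^2/m$ satisfies
\begin{equation}
\label{eq: log}
\chi_m(G)\ge\frac35\cdot\frac{\lambda^2}{m}\,\log\frac{2\lambda}{m}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $G$ be the disjoint union of $J+1$ complete bipartite graphs, the $i$-th of which ($0\le i\le J$) has $4^im$ left vertices and $4^{J-i}m$ right vertices. Each component has $\lambda^2=4^Jm^2$ edges, and $\Delta=4^Jm$. In an $m$-rich coloring with $q$ colors, let $n_{i,c}$ be the number of edges of color $c$ in component $i$. For $i\le j$, the constraints between the left side of component $i$ and the right side of component $j$ give
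\[
\sum_cn_{i,c}\,n_{j,c}\le m\cdot4^im\cdot4^{J-j}m=m\lambda^2\,4^{-|i-j|}.
\]
Since $\sum_j4^{-|i-j|}\le\frac53$, the Cauchy--Schwarz inequality yields
\[
(J+1)^2\lambda^4\le q\sum_c\Bigl(\sum_in_{i,c}\Bigr)^2\le\tfrac53\,q\,(J+1)\,m\lambda^2,
\]
which is \eqref{eq: log}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{theorem: spectral}}

Give each vertex $w$ the {\em height} $h(w)\eqdef\lfloor\log z_w\rfloor$. The {\em weight} of an edge $ww'$ at $w$ is $2^{h(w')-h(w)}$. For a subgraph $F$ of $G$, let $\load(F)$ be the maximum, over all vertices $w$, of the total weight at $w$ of the edges of $F$. The load is subadditive under unions, and $\load(G)\le2\lambda$ by \eqref{eq: Perron}.

The {\em type} of an edge $uv$, with $u\in\set U$ and $v\in\set V$, is $t\eqdef h(v)-h(u)$. Its weights at $u$ and $v$ are $2^t$ and $2^{-t}$. Hence, every edge of $F$ satisfies $2^{|t|}\le\load(F)$, and all degrees in $F$ are at most $\load(F)^2$.

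\begin{lemma}
\label{lemma: types}
Suppose that the types in $F$ lie among $W$ consecutive integers, and let $F_t$ consist of the edges of $F$ of type $t$. Then
\begin{equation}
\chi_1(F)=O\Bigl(W\sum_t\load(F_t)^2\Bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Partition each side according to the height modulo $W$. Each of the resulting $W^2$ subgraphs has edges of at most one type, and each type occurs in at most $W$ of them. The left and right degrees in $F_t$ are at most $2^{-t}\load(F_t)$ and $2^t\load(F_t)$, respectively. The claim follows from \eqref{eq: vertex splitting} and Theorem~\ref{theorem: degrees} with $m=1$.
\end{IEEEproof}

The second lemma uses a standard grouping argument (cf.\ \cite{ShmoysT93}).

\begin{lemma}
\label{lemma: grouping}
For every $k\ge1$, the edges of $G$ can be partitioned into subgraphs $G',G'',G_1,\ldots,G_k$ such that the left degrees in $G'$ and the right degrees in $G''$ are less than $k$, and $\load(G_i)\le4\lambda/k$ for all $i$.
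\end{lemma}

\begin{IEEEproof}
Let $G'$ consist of the edges whose weight at the left end exceeds $2\lambda/k$. Let $G''$ consist of the other edges whose weight at the right end exceeds $2\lambda/k$. The degree bounds follow from $\load(G)\le2\lambda$.

At each vertex, sort the remaining edges by decreasing weight, and cut the list into groups of $k$ (the last may be smaller). Replace the vertex by one copy per group. The new graph has degrees at most $k$, so by K\"onig's theorem it is a union of $k$ matchings, which define $G_1,\ldots,G_k$. At any vertex, $G_i$ has at most one edge from each group. The edge from the first group weighs at most $2\lambda/k$. Every later edge weighs at most the average of the preceding group, and these averages sum to at most $2\lambda/k$.
\end{IEEEproof}

Lemma~\ref{lemma: types} pays for the range of the types twice, once on each side. The next lemma, which is the main step, pays only once, at the price of leaving a subgraph of small load uncolored. An edge of type $t$ receives $n+t$ hash bits from its left end and $n-t$ from its right end. Collisions are then resolved by a short label that is monotone along a directed graph of collisions.

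\begin{lemma}
\label{lemma: peeling}
There is a constant $T_0\ge16$ such that the following holds for all integers $T\ge T_0$ and $3\le s\le\log T$. Suppose that $\load(F)\le\mu\le2^T$, and that every edge of $F$ has type $t$ with $2^{|t|}\le\mu/T^5$. Then the edges of $F$ can be partitioned into subgraphs $F'$ and $F''$ with
\begin{equation}
\label{eq: peeling}
\chi_1(F')=O(s^8\mu^2T),\qquad\load(F'')\le2^{-s}\mu.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume that $F$ has an edge, so that $\mu\ge T^5$. All degrees in $F$ are at most $4^T$.

{\em Step 1: Blocks.} Assign each vertex independently and uniformly to one of $B\eqdef T^3$ classes on its side. By \eqref{eq: Chernoff}, the edges from a given vertex to a given class have total weight above $2\mu/B$ with probability at most $e^{-T^2/3}$. Each such event shares variables with at most $16^TB$ events. By the local lemma, we can fix a partition for which none of them occurs. The edges between a left class and a right class form a {\em block}. There are $B^2$ blocks, each of load at most $2\mu/B$, and each vertex belongs to $B$ of them.

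{\em Step 2: Coloring one block.} Let $n$ be the integer with
\begin{equation}
\label{eq: n}
16s^2\mu/B\le2^n<32s^2\mu/B.
\end{equation}
Then $|t|\le n\le T$ for every type $t$ in $F$. For an edge $ww'$, put $n(w,w')\eqdef n+h(w)-h(w')$. By \eqref{eq: n}, every vertex $w$ satisfies
\begin{equation}
\label{eq: Kraft}
\sum_{w'}2^{-n(w,w')}\le\frac1{8s^2},
\end{equation}
where the sum is over the neighbors of $w$ in the block.

Give each vertex $w$ of the block an independent uniform string $\sigma_w\in\{0,1\}^{2n}$. The {\em key} of an edge $uv$ of type $t$ is the pair formed by the first $n+t=n(v,u)$ bits of $\sigma_u$ and the first $n-t=n(u,v)$ bits of $\sigma_v$. The key determines the type.

Define a directed graph on the edges of the block as follows. For distinct edges with a common end $w$, draw an arc $ww'\to ww''$ if $\sigma_{w'}$ and $\sigma_{w''}$ agree in their first $n(w,w'')$ bits. Let $\set R(e)$ be the set of edges reachable from $e$, including $e$, and let $\set S(e)$ be the set of their ends. Call $e$ {\em good} if $|\set S(e)|\le s$, and {\em bad} otherwise. Fix a linear order of the vertices, and give each good edge $e=uv$ the color
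\begin{equation}
\label{eq: color}
\bigl(\text{key of } e,\ |\set R(e)|,\ i,\ j\bigr),
\end{equation}
where $i$ and $j$ are the ranks of $u$ and $v$ in $\set S(e)$.

This coloring is proper. Indeed, two edges with a common end and the same key are joined by arcs in both directions. They have the same set $\set S$, and so their pairs of ranks differ.

To see that it is 1-rich, suppose that distinct colors $c$ and $c'$, of types $t\ge t'$, both touch a left vertex $u$ and a right vertex $v$. Let $e,e'$ be the edges at $u$, and $g,g'$ the edges at $v$, of colors $c,c'$, respectively. Since $e$ and $g$ have the same key, the string of the right end of $e$ agrees with $\sigma_v$ in its first $n-t$ bits. In the same way, the string of the right end of $e'$ agrees with $\sigma_v$ in its first $n-t'\ge n-t$ bits. Hence $e'\to e$. Similarly, the strings of the left ends of $g$ and $g'$ both agree with $\sigma_u$ in their first $n+t'$ bits, and hence $g\to g'$. Therefore,
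\begin{equation}
\label{eq: cycle}
|\set R(e)|\le|\set R(e')|=|\set R(g')|\le|\set R(g)|=|\set R(e)|,
\end{equation}
where the inequalities hold because $\set R(e)\subseteq\set R(e')$ and $\set R(g')\subseteq\set R(g)$, and the equalities hold by \eqref{eq: color}. It follows that $\set S(e)=\set S(e')$ and $\set S(g)=\set S(g')$. As $e$ and $e'$ share their left end, $c$ and $c'$ have the same entry $i$. As $g$ and $g'$ share their right end, $c$ and $c'$ have the same entry $j$. Thus both ends of $e$ and $e'$ have the same ranks in the same set. This gives $e=e'$, contradicting $c\ne c'$.

There are at most $(2n+1)4^n$ keys, and at most $s^4$ choices for the other entries in \eqref{eq: color}. Carry out this construction in every block, with independent strings. Let $F'$ and $F''$ consist of all the good edges and all the bad edges, respectively. By \eqref{eq: vertex splitting} and \eqref{eq: n}, for every choice of the strings,
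\[
\chi_1(F')\le B^2(2n+1)4^ns^4=O(s^8\mu^2T).
\]

{\em Step 3: Bad edges are rare.} Explore $\set R(e)$ one arc at a time, starting from $e=w_1w_2$, and stop when $s+1$ vertices have been found or no new edge can be reached. If $e$ is bad, this produces distinct vertices $w_1,\ldots,w_{s+1}$ with the following property. For each $p\ge3$, there are indices $p',p''<p$ such that $w_p$ is a neighbor of $w_{p'}$ in the block, and $\sigma_{w_p}$ agrees with $\sigma_{w_{p''}}$ in its first $n(w_{p'},w_p)$ bits.

For a fixed choice of the vertices and indices, the probability of all these agreements is $\prod_p2^{-n(w_{p'},w_p)}$, since each involves a new string. For each $p$ there are at most $s^2$ pairs $(p',p'')$. Summing over $w_{s+1},w_s,\ldots,w_3$ in turn, and using \eqref{eq: Kraft}, gives
\begin{equation}
\label{eq: bad}
\Pr[e\text{ is bad}]\le8^{-(s-1)}\le2^{-s-1}.
\end{equation}
The exploration also shows that this event depends only on the strings of vertices within distance $s$ of $e$.

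{\em Step 4: The load of $F''$.} Let $Z_w$ be the total weight at $w$ of the bad edges. It is a sum of $B$ independent terms in $[0,2\mu/B]$, one for each block containing $w$. By \eqref{eq: bad}, $\mathbb EZ_w\le2^{-s-1}\mu$. Since $2^s\le T$, \eqref{eq: Chernoff} gives
\[
\Pr[Z_w\ge2^{-s}\mu]\le e^{-2^{-s}B/12}\le e^{-T^2/12}.
\]
This event shares variables only with the events of vertices within distance $2s+2$ of $w$ in $F$, and there are $2^{O(T\log T)}$ of these. For large $T$, the local lemma provides strings for which $\load(F'')\le2^{-s}\mu$.
\end{IEEEproof}

We now combine the three lemmas. The tower-type iteration in Item~3 is in the spirit of the set-disjointness protocol of Sa\u{g}lam and Tardos \cite{SaglamT13}.

\begin{IEEEproof}[Proof of Theorem~\ref{theorem: spectral}]
Apply Lemma~\ref{lemma: grouping} with $k\eqdef\max\{1,\lfloor m/12\rfloor\}$. By \eqref{eq: Konig}, $\chi_k(G')\le\Delta$ and $\chi_k(G'')\le\Delta$, and both graphs have no edges if $k=1$. Put
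\[
\nu\eqdef4\lambda/k,\qquad T\eqdef\max\{T_0,\lceil\log\nu\rceil\}.
\]
Then $k\nu^2=O(\lambda^2/m)$ and $T=O(\ell)$. Each $G_i$ has load at most $\nu$, and its types lie in $[-T,T]$. Call an edge of $G_i$ {\em skew} if its type satisfies $2^{|t|}>\nu/T^6$. As $2^{|t|}\le\nu$, the types of the skew edges lie in two intervals, each of $O(\log T)$ integers.

{\em Item 1.} Here $k=1$ and $G_1=G$, so Lemma~\ref{lemma: types} gives $\chi_1(G)=O(\nu^2T^2)$.

{\em Item 2.} Apply Lemma~\ref{lemma: peeling} to the non-skew edges of $G_i$, with $\mu=\nu$ and $s=\lfloor\log T\rfloor$. This gives $\chi_1(F')=O\bigl(\nu^2T(\log T)^8\bigr)$ and $\load(F'')\le2\nu/T$. In the union of $F''$ and the skew edges of $G_i$, there are $O(\log T)$ types of load at most $\nu$, and all other types have load at most $2\nu/T$. By Lemma~\ref{lemma: types}, this union has a 1-rich coloring with $O(\nu^2T\log T)$ colors. Hence,
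\[
\chi_2(G_i)=O\bigl(\nu^2T(\log T)^8\bigr).
\]
If $k=1$, this proves the claim. Otherwise $4k\le m$, and the claim follows by applying \eqref{eq: edge splitting} to $G',G'',G_1,\ldots,G_k$.

{\em Item 3.} We partition $G_1\cup\dots\cup G_k$ into {\em layers}, each of which receives its own 1-rich coloring. The skew edges of each $G_i$ form two layers, one for each interval of types. By Lemma~\ref{lemma: types}, each of these $2k$ layers needs $O(\nu^2\log^2T)=O(\nu^2T)$ colors.

The non-skew edges are treated in rounds $j=0,1,\ldots$. At the start of round $j$, the uncolored edges form $k_j\eqdef\lceil k/2^j\rceil$ subgraphs, each of load at most $\nu/\rho_j$, where $\rho_0\eqdef1$. If $\rho_j<\sqrt T$, apply Lemma~\ref{lemma: peeling} to each of them with
\[
\mu=\nu/\rho_j,\qquad s=s_j\eqdef\bigl\lfloor\min\{3\rho_j^{1/8},\,\log T\}\bigr\rfloor.
\]
The lemma applies because $2^{|t|}\le\nu/T^6\le\mu/T^5$. Each resulting $F'$ becomes a layer, and the subgraphs $F''$ are merged in pairs (one may be left alone). We may therefore take
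\[
\rho_{j+1}\eqdef2^{s_j-1}\rho_j\ge4\rho_j.
\]
Since $s_j^8\le3^8\rho_j$, round $j$ uses $O(k\nu^2T/\rho_j)$ colors, and all the rounds together use $O(k\nu^2T)$ colors.

Let $J$ be the first index with $\rho_J\ge\sqrt T$. If $s_j=\lfloor\log T\rfloor$, then $\rho_{j+1}\ge T/4\ge\sqrt T$, and the process stops. Otherwise,
\[
\log\rho_{j+1}\ge s_j-1\ge3\rho_j^{1/8}-2\ge\rho_j^{1/8}.
\]
Thus, once $\rho_j\ge4^j$ exceeds an absolute constant, two further rounds either stop the process or give $\rho_{j+2}\ge2^{\rho_j}$. It follows that $J=O(\log^*T)=O(\log^*\lambda)$.

The $k_J$ remaining subgraphs have load at most $\nu/\sqrt T$. By Lemma~\ref{lemma: types}, each of them is a layer that needs $O(\nu^2T)$ colors. In total, the layers use $O(k\nu^2T)$ colors, and their number is at most
\[
2k+\sum_{j=0}^Jk_j\le4k+J+1.
\]
Adding $G'$ and $G''$ by \eqref{eq: edge splitting} gives a $(6k+J+1)$-rich coloring of $G$ with $2\Delta+O(\ell\lambda^2/m)$ colors. If $m\ge C\log^*\lambda$ and $C$ is large, then $6k\le m/2$ and $J+1\le m/2$, so this coloring is $m$-rich.
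\end{IEEEproof}

\subsection{Outlook}

Two gaps remain. For $m=1$, the largest value of $\chi_1(G)/\lambda^2$ has order between $\log\lambda$ and $\log^2\lambda$. Our method does not close this gap, since the edges left over by Lemma~\ref{lemma: peeling} require a second layer. For biregular graphs, the worst-case relative error of the entropy bound has order between $m^{-2}$ and $\bigl((\log 2m)/m\bigr)^{1/3}$, and its exact order is left open.

\begin{thebibliography}{99}

\bibitem{Alon92}
N. Alon, ``The strong chromatic number of a graph,'' {\em Random Structures \& Algorithms}, vol.~3, pp.~1--7, 1992.

\bibitem{AlonS16}
N. Alon and J. H. Spencer, {\em The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{Borozan15}
V. Borozan, G. J. Chang, N. Cohen, S. Fujita, N. Narayanan, R. Naserasr and P. Valicov, ``From edge-coloring to strong edge-coloring,'' {\em Electronic Journal of Combinatorics}, vol.~22, no.~2, paper P2.9, 2015.

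\bibitem{Diestel}
R. Diestel, {\em Graph Theory}, 5th ed., Springer, 2017.

\bibitem{DubhashiP09}
D. P. Dubhashi and A. Panconesi, {\em Concentration of Measure for the Analysis of Randomized Algorithms}, Cambridge University Press, 2009.

\bibitem{ElGamalO84}
A. El Gamal and A. Orlitsky, ``Interactive data compression,'' {\em Proc. 25th IEEE Symposium on Foundations of Computer Science}, 1984.

\bibitem{Galvin14}
D. Galvin, ``Three tutorial lectures on entropy and counting,'' arXiv:1406.7872, 2014.

\bibitem{KacedRV18}
T. Kaced, A. Romashchenko and N. Vereshchagin, ``Conditional information inequalities and combinatorial applications,'' {\em IEEE Trans. on Information Theory}, vol.~64, no.~5, 2018; arXiv:1501.04867.

\bibitem{LuoYZ26}
R. Luo, G. Yu and X. Zhou, ``The Brualdi--Quinn conjecture on strong edge-coloring holds fractionally and asymptotically,'' arXiv:2611.10883, 2026.

\bibitem{MuthuNS09}
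R. Muthu, N. Narayanan and C. R. Subramanian, ``On $k$-intersection edge colourings,'' {\em Discussiones Mathematicae Graph Theory}, vol.~29, pp.~411--418, 2009.

\bibitem{Orlitsky93}
A. Orlitsky, ``Interactive communication of balanced distributions and of correlated files,'' {\em SIAM Journal on Discrete Mathematics}, vol.~6, pp.~548--564, 1993.

\bibitem{Parry64}
W. Parry, ``Intrinsic Markov chains,'' {\em Trans. American Mathematical Society}, vol.~112, pp.~55--66, 1964.

\bibitem{SaglamT13}
M. Sa\u{g}lam and G. Tardos, ``On the communication complexity of sparse set disjointness and exists-equal problems,'' {\em Proc. 54th IEEE Symposium on Foundations of Computer Science}, 2013.

\bibitem{Sason21}
I. Sason, ``Entropy-based proofs of combinatorial results on bipartite graphs,'' {\em Proc. IEEE International Symposium on Information Theory}, 2021; arXiv:2106.07336.

\bibitem{ShmoysT93}
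D. B. Shmoys and \'E. Tardos, ``An approximation algorithm for the generalized assignment problem,'' {\em Mathematical Programming}, vol.~62, pp.~461--474, 1993.

\end{thebibliography}

\end{document}
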